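# Second-Order EL Beyond Safe Axioms — When Schema and Second-Order Semantics Coincide

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\mathcal{EL}$ axiom with concept variables can be read as a schema, whose variables stand for $\mathcal{EL}$ concepts, or as a second-order statement, whose variables range over all sets. Hirschbrunn and Kazakov proved that the two readings have the same consequences if all axioms are range restricted, linear, and safe. We replace safety by a weaker condition called *balance*. We show that every finite, linear, range restricted ontology has a balanced conservative extension of quadratic size, which uses new roles as inverses.

For finite consistent ontologies we also prove converses. Such an ontology has a conservative extension on which the readings agree, even after adding $\mathcal{EL}$ axioms, exactly when it is second-order equivalent to a linear, range restricted ontology. The readings agree on the ontology itself, even after adding $\mathcal{EL}$ axioms and role inclusions, exactly when it is equivalent to one satisfying all three restrictions. Finally, within the three restrictions, we enlarge the known decidable fragment to an ExpTime-complete one and classify entailment by the nesting depth of variables.

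## 1. Introduction and Motivation

The description logic $\mathcal{EL}$ [6] has been extended by many separate constructors for roles. Hirschbrunn and Kazakov [1] observed that several of them can be replaced by a single device, universally quantified *concept variables*. For example, $\exists\mathsf{partOf}.\exists\mathsf{partOf}.X\sqsubseteq\exists\mathsf{partOf}.X$ expresses transitivity.

Under the *schema semantics*, such an axiom abbreviates its $\mathcal{EL}$ instances, which can be passed to an ordinary reasoner. Under the *second-order semantics*, $X$ ranges over all subsets of the domain, which in general yields more consequences. The main theorem of [1] states that the semantics coincide on the fragment $\mathcal{ELX}_{F1}$, whose axioms satisfy three conditions:

- *range restriction*: every variable on the right also occurs on the left;
- *linearity*: no variable occurs twice on the left;
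- *safety*: variables on the right occur only in the form $\exists r.X$.

If variables on the right are, moreover, not nested, entailment is polynomial. This smaller fragment is called $\mathcal{ELX}_{F2}$.

Safety excludes the natural axioms for symmetric, inverse and functional roles, for range restrictions, and for value restrictions such as $A\sqcap\exists r.X\sqsubseteq\exists r.(X\sqcap B)$. Each of the three conditions is motivated in [1] by a counterexample. This leaves open how much of each is really needed.

Later work by the same authors [2, 3] adds parameterised concepts and conditional axioms, which we do not consider. The closest other work is on strictly positive modal logics. Sofronie-Stokkermans [5] treated role chains by embedding semilattices with operators into algebras of sets. Kikot, Kurucz, Tanaka, Wolter and Zakharyaschev [4] call a logic *complex* if all its algebras have such embeddings, a notion closely related to what we call stability. They give two general sufficient conditions for it (their Theorems 19 and 35), and settle symmetry and other properties individually. They also show that certain disjunctive logics are not complex, and that being complete and being complex are undecidable properties.

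We call an ontology *stable* if the two semantics coincide on it and continue to do so when finitely many $\mathcal{EL}$ axioms are added. Our results are the following.

1. **Safety can be weakened, and with new roles removed.** All *balanced* ontologies are stable (Theorem 1). This class properly contains $\mathcal{ELX}_{F1}$. Every finite, linear, range restricted ontology has a balanced conservative extension of quadratic size (Theorem 2).
2. **The remaining hypotheses are necessary**, up to equivalence, for finite consistent ontologies. Linearity and range restriction characterise the existence of a stable conservative extension (Theorem 3). Balance characterises stability when certain role inclusions may be added as well (Theorem 4). If all role inclusions may be added, one obtains exactly $\mathcal{ELX}_{F1}$ (Corollary 1).
3. **Nested variables need not cause undecidability.** We define *layered* $\mathcal{ELX}_{F1}$ ontologies, which may nest variables arbitrarily deeply on both sides. Their entailment problem is ExpTime-complete, and our time bound specialises to the polynomial bound of [1] (Theorems 5 and 6).

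The main idea is to view an axiom from each of its variables. An unsafe axiom says something about an element other than the root, and a schema can use this information only if it is also stated with that element as the root.

Several tools are borrowed. Canonical interpretations made of filters are used in [4]. Our axiom for inverse roles is a form of the conjugacy law of Jónsson and Tarski [9], and its symmetric case appears in [4]. Moving the root is familiar from display calculi for tense logic, where Kracht's primitive axioms also have linear left sides [10]. The use of direct products to eliminate disjunctions goes back to McKinsey [11].

## 2. Schema Semantics and Second-Order Semantics

We recall the setting of [1], with all $\mathcal{EL}$ concepts as the concept base.

**Definition 1 (Syntax).** *Concepts* are given by $C::=\top\mid A\mid X\mid C\sqcap C\mid\exists r.C$. Here $A$, $X$ and $r$ come from disjoint countably infinite sets of concept names, variables and roles. An *ontology* is a set of axioms $C\sqsubseteq D$. An expression without variables is *ground*. An axiom or ontology is range restricted, linear or safe as defined in Section 1. A *role inclusion* is an axiom $\exists e.X\sqsubseteq\exists r.X$.

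**Definition 2 (Semantics).** Let $\mathcal K_{\downarrow H}$ be the set of axioms obtained from $\mathcal K$ by substituting concepts from $H$ for the variables. We write $\mathcal K_\downarrow$ if $H$ consists of all ground concepts. Then $\mathcal K\models^*\beta$ means that $\mathcal K_\downarrow$ classically entails every ground instance of $\beta$.

A *valuation* $\eta$ for an interpretation $\mathcal I$ maps variables to subsets of $\Delta^{\mathcal I}$. We write $\mathcal I\models^2C\sqsubseteq D$ if $C^{\mathcal I,\eta}\subseteq D^{\mathcal I,\eta}$ for all $\eta$. A *model* of $\mathcal K$ satisfies all its axioms in this sense, and $\mathcal K$ is *consistent* if it has a model. We write $\mathcal K\models^2\beta$ if every model of $\mathcal K$ satisfies $\beta$.

Every model of $\mathcal K$ satisfies $\mathcal K_\downarrow$. So for ground $\alpha$, $\mathcal K\models^*\alpha$ implies $\mathcal K\models^2\alpha$.

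**Definition 3 (Coincidence and Stability).** An ontology $\mathcal K$ is *coincident* if $\mathcal K\models^2\alpha$ implies $\mathcal K\models^*\alpha$ for every ground $\alpha$. It is *stable* if $\mathcal K\cup\mathcal T$ is coincident for every finite ground $\mathcal T$.

Ontologies $\mathcal K$ and $\mathcal K'$ are *equivalent under both semantics* if each entails the axioms of the other under $\models^2$ and under $\models^*$. We call $\mathcal K'$ a *conservative extension* of $\mathcal K$ if $\mathcal K'\models^2\mathcal K$ and every model of $\mathcal K$ becomes a model of $\mathcal K'$ after reinterpreting symbols that do not occur in $\mathcal K$.

We use two facts without further comment. First, if $\mathcal K$ is coincident, then $\mathcal K\models^2\beta$ implies $\mathcal K\models^*\beta$ also for non-ground $\beta$, since $\beta$ entails its instances. Second, for finite $\mathcal K$, replacing the variables of $\beta$ by distinct fresh concept names does not affect whether $\mathcal K\models^2\beta$. In particular, $\mathcal K\models^*\beta$ then implies $\mathcal K\models^2\beta$.

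We regard a concept as a finite tree with root $\varepsilon$. Its edges are labelled by roles, and its nodes by concept names and variables. A *match* of $C$ in $\mathcal I$ is a map $h$ from the nodes to $\Delta^{\mathcal I}$ that respects edges and concept names. Thus $a\in C^{\mathcal I,\eta}$ iff some match $h$ has $h(\varepsilon)=a$ and $h(u)\in\eta(X)$ whenever $X$ labels $u$. If no variable occurs twice in $C$, we write $u_X$ for the node labelled by $X$ and put $\eta_h(X)=\{h(u_X)\}$.

The following is the singleton property of [1, Theorem 1].

**Lemma 1.** *Let $C\sqsubseteq D$ be linear and range restricted. Then $\mathcal I\models^2C\sqsubseteq D$ iff $h(\varepsilon)\in D^{\mathcal I,\eta_h}$ for every match $h$ of $C$. The latter means that there is a match $g$ of $D$ with $g(\varepsilon)=h(\varepsilon)$ and $g(v)=h(u_X)$ whenever $X$ labels $v$.*

*Proof.* The condition is necessary because $h(\varepsilon)\in C^{\mathcal I,\eta_h}$. Conversely, if $h$ witnesses $a\in C^{\mathcal I,\eta}$, then $\eta_h(X)\subseteq\eta(X)$ for all variables of $D$. Hence $a\in D^{\mathcal I,\eta_h}\subseteq D^{\mathcal I,\eta}$. ∎

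**Lemma 2.** *Let $\mathcal K$ be range restricted.*

*(a) If $\mathcal K\models^2\beta$, then $\beta$ is range restricted.*

*(b) If the concept name $Z$ occurs neither in $\mathcal K$ nor in the ground concept $E$, then $\mathcal K\not\models^2E\sqsubseteq Z$.*

*Proof.* Take the one-element interpretation in which all concept names and roles are nonempty. In it, a concept is nonempty iff all its variables are. So it satisfies exactly the range restricted axioms, which gives (a). For (b), make $Z$ empty. ∎

**Example 1** ([1, Example 4]). The unsafe axiom $\exists r.X\sqsubseteq\exists s.(X\sqcap A)$ forces all $r$-successors into $A$. It entails $\exists r.\top\sqsubseteq\exists r.A$ under $\models^2$, but not under $\models^*$.

One might hope to repair such an ontology by adding some of its second-order consequences. The next example shows that this does not always give stability, even if all of them are added.

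**Example 2.** Let $\mathcal T=\{\top\sqsubseteq A\}$ and
$$\mathcal K=\{\exists r.X\sqsubseteq\exists s.\exists t.X,\quad A\sqcap\exists t.X\sqsubseteq\exists t.(X\sqcap B)\}.$$
In a model of $\mathcal K\cup\mathcal T$, every $r$-successor is a $t$-successor and hence lies in $B$. So $\mathcal K\cup\mathcal T\models^2\exists r.\top\sqsubseteq\exists r.B$.

Define $\mathcal J$ on $\{a,b,c,*\}$ as follows. The element $*$ belongs to every concept name and has a loop for every role. The only other facts are
$$a,b\in A^{\mathcal J},\qquad (a,b)\in r^{\mathcal J},\qquad (a,c),(a,*)\in s^{\mathcal J},\qquad (c,b)\in t^{\mathcal J}.$$
By Lemma 1, $\mathcal J$ is a model of $\mathcal K$.

Let $\mathcal I$ be $\mathcal J$ without $c$. Since $*$ satisfies every ground concept, it can replace $c$ as the $s$-successor of $a$. So $E^{\mathcal I}=E^{\mathcal J}\setminus\{c\}$ for all ground $E$, by induction. Hence, whenever $\mathcal K\models^2\mathcal K'$, the interpretation $\mathcal I$ satisfies $\mathcal K'_\downarrow\cup\mathcal T$. It violates $\exists r.\top\sqsubseteq\exists r.B$. Thus no ontology with the same models as $\mathcal K$ is stable.

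A general repair therefore has to introduce new symbols.

## 3. When Semantics Coincide

We first allow some roles to be followed backwards.

**Definition 4 (Pairing).** A *pairing* is a set $P$ of roles with an involution $r\mapsto\bar r$ on $P$, where $\bar r=r$ is allowed. Roles in $P$ are *paired*. The set $\mathrm{Conv}(P)$ consists of the *converse axioms*
$$X\sqcap\exists r.Y\sqsubseteq X\sqcap\exists r.(Y\sqcap\exists\bar r.X)\qquad(r\in P).$$

An ontology is *$P$-stable* if it is coincident after adding any finite set of ground axioms and role inclusions $\exists e.X\sqsubseteq\exists r.X$ with $r\notin P$.

By Lemma 1, the models of $\mathrm{Conv}(P)$ are the interpretations in which each $\bar r$ is the inverse of $r$.

An axiom is *anchored* if some variable labels the roots of both sides. Otherwise we anchor $C\sqsubseteq D$ by passing to $X_0\sqcap C\sqsubseteq X_0\sqcap D$ with a new variable $X_0$. This preserves equivalence under both semantics, as one sees by substituting $\top$ for $X_0$.

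**Definition 5 (Views).** An edge $p\xrightarrow{r}q$ of a concept can be traversed forwards with label $r$. If $r\in P$, it can also be traversed backwards with label $\bar r$. For a node $u$ of $C$, the concept $C@u$ is the tree with root $u$ formed by all nodes reachable from $u$. Nodes keep their labels, and edges are directed and labelled as they are traversed from $u$.

The *views* of a linear, range restricted axiom with anchored form $C\sqsubseteq D$ are the axioms
$$C@u_X\sqsubseteq D@v,$$
where $v$ is a node of $D$ labelled by a variable $X$.

If $M$ is the subtree at the end of an edge $p\xrightarrow{r}q$ of $C$, then for some concept $L$,
$$C@p=L\sqcap\exists r.M,\qquad C@q=\begin{cases}M&\text{if }r\notin P,\\ M\sqcap\exists\bar r.L&\text{if }r\in P.\end{cases}\tag{1}$$
In a model of $\mathrm{Conv}(P)$, every match of $C$ restricts to a match of $C@u$. If all roles on the path from the root to $u$ are paired, then $C$ and $C@u$ have the same nodes and, in such a model, the same matches.

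**Definition 6 (Balance).** An ontology $\mathcal K$ is *$P$-balanced* if it is linear and range restricted, contains $\mathrm{Conv}(P)$, and $\mathcal K\models^*\beta$ for every view $\beta$ of one of its axioms.

The last condition holds, in particular, if every view is a tautology or is itself in $\mathcal K$. Two kinds of axioms meet it automatically.

- The views of a converse axiom are the axiom itself and the tautology $Y\sqcap\exists\bar r.X\sqsubseteq Y\sqcap\exists\bar r.X\sqcap\exists\bar r.X$.
- Consider an $\mathcal{ELX}_{F1}$ axiom in which every $\exists r.X$ on the right has $r\notin P$. Its views are its anchored form and tautologies $C@u_X\sqsubseteq X$.

So every $\mathcal{ELX}_{F1}$ ontology is $\emptyset$-balanced. Moreover, $P$-balance is preserved by adding ground axioms and role inclusions into unpaired roles. A simple unsafe example consists of the converse axioms for $\mathsf{partOf}$ and $\mathsf{hasPart}$ together with transitivity of both roles.

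To construct a canonical interpretation, fix $\mathcal K$. For ground concepts, write $E\preceq E'$ if $\mathcal K\models^*E\sqsubseteq E'$. A *filter* is a set of ground concepts that contains $\top$ and is closed under $\sqcap$ and upwards under $\preceq$. Let $\langle U\rangle$ be the least filter containing $U$, and let $\langle E\rangle=\langle\{E\}\rangle$. We call a nonempty set $U$ *directed* if any two members have a lower bound in $U$. In that case $\langle U\rangle$ consists of the concepts above some member of $U$.

**Definition 7 (Canonical Interpretation).** The *canonical interpretation* $\mathcal I$ for $\mathcal K$ and $P$ has all filters as its elements, and $A^{\mathcal I}=\{\Phi\mid A\in\Phi\}$. We put $(\Phi,\Psi)\in r^{\mathcal I}$ iff

- $\exists r.E\in\Phi$ for all $E\in\Psi$, and
- if $r\in P$, then $\exists\bar r.E\in\Psi$ for all $E\in\Phi$.

For paired $r$ this definition is symmetric, so $\bar r^{\mathcal I}$ is the inverse of $r^{\mathcal I}$.

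**Lemma 3.** *Suppose $\mathrm{Conv}(P)\subseteq\mathcal K$. For every ground $E$, we have $\Phi\in E^{\mathcal I}$ iff $E\in\Phi$. Consequently, $\mathcal I\models E\sqsubseteq E'$ iff $E\preceq E'$.*

*Proof.* We use induction, in which only existential restrictions need an argument. If $(\Phi,\Psi)\in r^{\mathcal I}$ and $\Psi\in E^{\mathcal I}$, then $E\in\Psi$, so $\exists r.E\in\Phi$.

Conversely, let $\exists r.E\in\Phi$. We need an $r$-successor $\Psi$ of $\Phi$ that contains $E$. If $r\notin P$, take $\Psi=\langle E\rangle$. If $r\in P$, take the filter generated by the directed set $\{E\sqcap\exists\bar r.F\mid F\in\Phi\}$. It satisfies the second condition of Definition 7 by construction. It satisfies the first because, for $F\in\Phi$, the converse axiom gives
$$F\sqcap\exists r.E\preceq\exists r.(E\sqcap\exists\bar r.F).$$

The last claim follows from upward closure and by considering the element $\langle E\rangle$. ∎

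**Lemma 4.** *If $\mathcal K$ is $P$-balanced, then $\mathcal I\models^2\mathcal K$.*

*Proof.* Let $C\sqsubseteq D$ be the anchored form of an axiom of $\mathcal K$, and let $h$ be a match of $C$. We construct the match $g$ required by Lemma 1.

Let $\Theta$ be the set of ground substitutions $\theta$ with $\theta(X)\in h(u_X)$ for all variables $X$ of $C$. This set is nonempty and closed under pointwise conjunction. Since $h$ restricts to a match of $C@u$, Lemma 3 gives
$$\theta(C@u)\in h(u)\quad\text{for all nodes }u\text{ of }C\text{ and all }\theta\in\Theta.\tag{2}$$
For each node $v$ of $D$, define
$$g(v)=\langle\{\theta(D@v)\mid\theta\in\Theta\}\rangle.$$
The generating set is directed, because concepts are monotone in their variables.

*Concept names.* If $A$ labels $v$, then $A$ is a conjunct of $D@v$, so $A\in g(v)$.

*Variables.* Suppose $X$ labels $v$. Every $E\in h(u_X)$ is $\theta(X)$ for some $\theta\in\Theta$, and $\theta(D@v)\preceq\theta(X)$. Hence $h(u_X)\subseteq g(v)$. By balance, $\theta(C@u_X)\preceq\theta(D@v)$ for all $\theta\in\Theta$, so (2) gives the opposite inclusion. Thus $g(v)=h(u_X)$. As the axiom is anchored, this includes $g(\varepsilon)=h(\varepsilon)$.

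*Edges.* Let $v\xrightarrow{r}v'$ be an edge of $D$. By (1), together with the converse axiom for $r$ if $r\in P$, we have
$$\theta(D@v)\preceq\exists r.\theta(D@v').$$
Every $E\in g(v')$ lies above some $\theta(D@v')$, so $\exists r.E\in g(v)$. If $r\in P$, then (1) and the converse axiom for $\bar r$ also give
$$\theta(D@v')\preceq\exists\bar r.\theta(D@v).$$
In the same way, $\exists\bar r.E\in g(v')$ for all $E\in g(v)$. Therefore $(g(v),g(v'))\in r^{\mathcal I}$. ∎

The two lemmata yield our generalisation of [1, Theorem 3].

**Theorem 1.** *Every $P$-balanced ontology $\mathcal K$ is $P$-stable. In particular, $\mathcal K\models^2\alpha$ iff $\mathcal K\models^*\alpha$ for every ground $\alpha$.*

*Proof.* The additions allowed in Definition 4 preserve balance, so it suffices to prove coincidence. If $\mathcal K\models^2\alpha$, then $\mathcal I\models\alpha$ by Lemma 4, and $\mathcal K\models^*\alpha$ by Lemma 3. ∎

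Once all roles are paired, balance can always be achieved. Let $\mathcal K$ be finite, linear and range restricted. Choose a new role $\bar r$ for each role $r$ of $\mathcal K$, and let $P$ be the resulting pairing. The *completion* $\mathcal K^c$ consists of $\mathcal K$, $\mathrm{Conv}(P)$, and all views of axioms of $\mathcal K$.

**Theorem 2.** *For every finite, linear, range restricted $\mathcal K$, the completion $\mathcal K^c$ is a $P$-balanced conservative extension of $\mathcal K$ of at most quadratic size. Hence, for all ground $\mathcal T$ and $\alpha$ that do not use the new roles,*
$$\mathcal K\cup\mathcal T\models^2\alpha\quad\text{iff}\quad\mathcal K^c\cup\mathcal T\models^*\alpha.$$

*Proof.* All roles of $\mathcal K$ are paired, so a view consists of the same two trees as its axiom, with different roots. Views are therefore linear, range restricted and anchored. Since $(C@u)@u'=C@u'$, a view of a view is again a view. So $\mathcal K^c$ is balanced. Each axiom has linearly many views, each of linear size.

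Given a model of $\mathcal K$, interpret each new role $\bar r$ as the inverse of $r$. Changing the root then does not change the matches of a tree, so all views hold by Lemma 1. This proves conservativity. The last claim follows from Theorem 1, since $\mathcal K^c\cup\mathcal T$ is balanced. ∎

**Example 3** (Example 1 Continued). The completion contains the view
$$X\sqcap\exists\bar r.X_0\sqsubseteq X\sqcap A\sqcap\exists\bar s.X_0.$$
Substituting $\top$ for the variables of this view and of the converse axiom gives the missing consequence: $\exists r.\top\preceq\exists r.\exists\bar r.\top\preceq\exists r.A$.

The same construction handles functionality, $\exists r.X\sqcap\exists r.Y\sqsubseteq\exists r.(X\sqcap Y)$, in any combination with role chains, value restrictions and other linear, range restricted axioms.

## 4. When Semantics Differ

We now show that the hypotheses of Section 3 are necessary, beginning with range restriction and linearity.

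Given $C\sqsubseteq D$, obtain $C'$ from $C$ by renaming repeated occurrences of variables apart. We call the resulting variables *copies* of the original ones. A *linearisation* is an axiom $C'\sqsubseteq D'$, where $D'$ results from $D$ by replacing each occurrence of a variable by one of its copies in $C'$. An axiom is a substitution instance of each of its linearisations. A linear, range restricted axiom is its own only linearisation.

**Lemma 5.** *Let $\mathcal K$ be finite and consistent, and let $\mathcal K'$ be a finite stable conservative extension of $\mathcal K$. Then every axiom of $\mathcal K$ is range restricted and has a linearisation $\beta$ with $\mathcal K\models^2\beta$.*

*Proof.* Let $C\sqsubseteq D\in\mathcal K$. Below, "fresh" means occurring in neither $\mathcal K$ nor $\mathcal K'$.

*Range restriction.* Suppose some variable occurs in $D$ but not in $C$. Let $C^\circ$ be $C$ with all variables replaced by $\top$. Assigning $\emptyset$ to the extra variable shows that $C^\circ$ is empty in every model of $\mathcal K$. So $\mathcal K'\models^2\exists q.C^\circ\sqsubseteq W$ for a fresh role $q$ and a fresh concept name $W$.

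Take a model $\mathcal I$ of $\mathcal K'$ with $W^{\mathcal I}=\emptyset$, and an element $a$. Form $\mathcal J$ by adding an element $*$ that belongs to all concept names and has all loops, together with a $q$-edge from $a$ to $*$. Every ground concept holds at $*$. For a concept $E$ without $q$ and a ground substitution $\theta$, we have
$$\theta(E)^{\mathcal J}\cap\Delta^{\mathcal I}=E^{\mathcal I,\eta},\qquad\text{where }\eta(X)=\theta(X)^{\mathcal J}\cap\Delta^{\mathcal I}.$$
So $\mathcal J\models\mathcal K'_\downarrow$. But $a\in(\exists q.C^\circ)^{\mathcal J}\setminus W^{\mathcal J}$, which contradicts coincidence of $\mathcal K'$.

*Linearity.* Let $C'\sqsubseteq D_1,\dots,C'\sqsubseteq D_n$ be all linearisations, where $n\ge1$. Every model $\mathcal I$ of $\mathcal K$ satisfies $C'^{\mathcal I,\eta}\subseteq\bigcup_iD_i^{\mathcal I,\eta}$ for all $\eta$. To see this, apply $C\sqsubseteq D$ to the valuation that assigns to each variable the union of the values of its copies. A witnessing match of $D$ selects a copy for each occurrence.

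Replace the variables of $C'$ and of the $D_i$ by distinct fresh concept names, keeping the notation. With two further fresh names $Z$ and $W$, let
$$\mathcal T=\{Z\sqcap D_i\sqsubseteq W\mid1\le i\le n\}.$$
Then $\mathcal K'\cup\mathcal T\models^2Z\sqcap C'\sqsubseteq W$.

Suppose $\mathcal K$ entails no linearisation. For each $i$, choose a model $\mathcal I_i$ of $\mathcal K$ and an element $a_i\in C'^{\mathcal I_i}\setminus D_i^{\mathcal I_i}$. By conservativity and freshness, we may assume that $\mathcal I_i\models^2\mathcal K'$, that $Z^{\mathcal I_i}=\{a_i\}$, and that $W^{\mathcal I_i}=\emptyset$.

In the direct product $\mathcal J$ of the $\mathcal I_i$, we have $E^{\mathcal J}=\prod_iE^{\mathcal I_i}$ for every ground $E$. Hence $\mathcal J\models\mathcal K'_\downarrow$. The only element of $Z^{\mathcal J}$ is $(a_1,\dots,a_n)$. It belongs to $C'$, to no $D_i$, and not to $W$. So $\mathcal J$ satisfies $\mathcal T$ and violates $Z\sqcap C'\sqsubseteq W$, which contradicts stability of $\mathcal K'$. ∎

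**Theorem 3.** *A finite consistent ontology has a finite stable conservative extension iff it has the same models as some finite, linear, range restricted ontology.*

*Proof.* For "only if", replace each axiom by the linearisation from Lemma 5. For "if", take the completion of the linear ontology, choosing new roles that also avoid the given ontology, and apply Theorems 1 and 2. ∎

To show that balance is necessary, we use a fresh subrole. The next lemma says that under coincidence, what is forced at the end of such an edge does not depend on what precedes it.

**Lemma 6.** *Let $\mathcal K$ be finite and range restricted. Let $e\neq r$ be a role that does not occur in $\mathcal K$ or in the concepts $L,M,N$. Suppose $\mathcal K_e=\mathcal K\cup\{\exists e.X\sqsubseteq\exists r.X\}$ is coincident. Then*
$$\mathcal K_e\models^2L\sqcap\exists e.M\sqsubseteq\exists e.N\quad\text{implies}\quad\mathcal K\models^2M\sqsubseteq N.$$

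*Proof.* After replacing variables by fresh names, we may assume that $L,M,N$ are ground. Suppose $\mathcal K\not\models^2M\sqsubseteq N$. Then $M\not\preceq N$, where $\preceq$ refers to $\mathcal K$.

Let $\mathcal I$ be the canonical interpretation for $\mathcal K$ and the *empty* pairing, and let $Z$ be a fresh concept name. Let $\mathcal J$ agree with $\mathcal I$ except that
$$e^{\mathcal J}=\{(\Phi,\Psi)\in r^{\mathcal I}\mid\Psi\subseteq\langle M\rangle\text{ or }Z\in\Phi\}.$$
If $E$ and $E'$ are ground and $E^{\mathcal J}=E'^{\mathcal I}$, then Lemma 3 gives
$$(\exists e.E)^{\mathcal J}=\begin{cases}(\exists r.E')^{\mathcal I}&\text{if }M\preceq E',\\(Z\sqcap\exists r.E')^{\mathcal I}&\text{otherwise.}\end{cases}\tag{3}$$
Indeed, in the first case $\langle E'\rangle\subseteq\langle M\rangle$ serves as the successor. In the second, no filter containing $E'$ is included in $\langle M\rangle$.

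By induction using (3), every ground $E$ has a ground $E'$ with $E^{\mathcal J}=E'^{\mathcal I}$. As $e$ does not occur in $\mathcal K$, each instance of an axiom of $\mathcal K$ is evaluated in $\mathcal J$ exactly as another instance is evaluated in $\mathcal I$. By Lemma 3, $\mathcal J\models\mathcal K_\downarrow$. Since $e^{\mathcal J}\subseteq r^{\mathcal J}$, also $\mathcal J\models(\mathcal K_e)_\downarrow$.

By (3), the filter $\Phi=\langle L\sqcap\exists r.M\rangle$ belongs to $(L\sqcap\exists e.M)^{\mathcal J}$. Coincidence of $\mathcal K_e$ then gives
$$\Phi\in(\exists e.N)^{\mathcal J}=(Z\sqcap\exists r.N)^{\mathcal I}.$$
Hence $L\sqcap\exists r.M\preceq Z$, which contradicts Lemma 2(b). ∎

**Lemma 7.** *Let $\mathcal K\supseteq\mathrm{Conv}(P)$ be finite, range restricted and $P$-stable. Let $C$ be a concept without repeated variables, $u=u_X$ a node of $C$, and $E$ a concept whose variables occur in $C$. Suppose $h(u)\in E^{\mathcal I,\eta_h}$ for every match $h$ of $C$ in every model $\mathcal I$ of $\mathcal K$. Then $\mathcal K\models^2C@u\sqsubseteq E$.*

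*Proof.* We use induction on the depth of $u$. If all roles on the path to $u$ are paired, then $C@u$ and $C$ have the same matches, and Lemma 1 applies.

Otherwise, let $p\xrightarrow{r}q$ be the first unpaired edge on this path. Let $r_1,\dots,r_m$ be the labels from $q$ to $u$, where $m\ge0$. Write $C@p=L\sqcap\exists r.M$ as in (1), and put
$$N=\exists r_1.\cdots\exists r_m.(X\sqcap E).$$

Choose a fresh role $e$. Since $r\notin P$, the ontology $\mathcal K_e$ of Lemma 6 is coincident. In a model $\mathcal I$ of $\mathcal K_e$, every match $h$ of $L\sqcap\exists e.M$ is a match of $C@p$, and therefore of $C$. So $h(u)\in(X\sqcap E)^{\mathcal I,\eta_h}$, and hence $h(p)\in(\exists e.N)^{\mathcal I,\eta_h}$. Lemmata 1 and 6 now give $\mathcal K\models^2M\sqsubseteq N$.

By Lemma 2(a), all variables of $E$ occur in $M$. For every match $h$ of $M$ in a model $\mathcal I$ of $\mathcal K$, we have $h(q)\in N^{\mathcal I,\eta_h}$. Since $\eta_h(X)=\{h(u)\}$, this forces $h(u)\in E^{\mathcal I,\eta_h}$. The induction hypothesis thus applies to $M$. Finally, $M@u=C@u$ because $r$ is unpaired. ∎

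**Theorem 4.** *Let $\mathcal K$ be finite and consistent with $\mathrm{Conv}(P)\subseteq\mathcal K$.*

*(a) $\mathcal K$ is $P$-stable iff it is equivalent under both semantics to a finite $P$-balanced ontology.*

*(b) If $\mathcal K$ is linear and range restricted, it is $P$-stable iff it is $P$-balanced.*

*(c) If all roles of $\mathcal K$ are paired, then (a) and (b) also hold with "stable" in place of "$P$-stable".*

*Proof.* The "if" directions follow from Theorem 1, since equivalence under both semantics preserves $P$-stability.

Let $\mathcal K$ be $P$-stable. Apply Lemma 5 with $\mathcal K'=\mathcal K$, and let $\mathcal K_0$ consist of the resulting linearisations. Then $\mathcal K\models^2\mathcal K_0$, so $\mathcal K\models^*\mathcal K_0$ by coincidence. Conversely, every axiom of $\mathcal K$ is an instance of one of $\mathcal K_0$. The two ontologies are thus equivalent under both semantics. Moreover, $\mathcal K_0$ contains $\mathrm{Conv}(P)$, and it equals $\mathcal K$ in case (b).

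Consider a view $C@u_X\sqsubseteq D@v$ of an axiom of $\mathcal K_0$. For a match $h$ of $C$ in a model $\mathcal I$ of $\mathcal K_0$, take the match $g$ of $D$ from Lemma 1. Its restriction to $D@v$ shows that
$$h(u_X)=g(v)\in(D@v)^{\mathcal I,\eta_h}.$$
By Lemma 7, the view follows from $\mathcal K_0$ under $\models^2$, and so under $\models^*$. Hence $\mathcal K_0$ is balanced.

For (c), note that Lemma 5 uses only stability. If all roles are paired, only the first case in the proof of Lemma 7 arises, and that case uses no role inclusions. ∎

For the empty pairing we obtain a converse of the main theorem of [1].

**Corollary 1.** *A finite consistent ontology is coincident after every addition of finitely many ground axioms and role inclusions iff it is equivalent under both semantics to a finite $\mathcal{ELX}_{F1}$ ontology.*

*Proof.* "If" follows from Theorem 1. For "only if", Theorem 4 lets us assume that the ontology $\mathcal K$ is $\emptyset$-balanced, with anchored axioms. Note that $C@u$ is now simply the subtree at $u$.

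Let $C\sqsubseteq D\in\mathcal K$. Call a node of $D$ *marked* if it carries a variable. By Lemma 2(a), all views are range restricted. So if $X$ and $Y$ label the same node $v$ of $D$, then each of $u_X$ and $u_Y$ lies in the subtree of the other. They are therefore the same node, which we denote by $u(v)$.

For marked $v$, obtain $D_v$ from $D@v$ in two steps. First delete the variables at $v$. Then replace the subtree at each topmost marked proper descendant $v'$ by a leaf labelled with just one of the variables of $v'$. The axiom $C@u(v)\sqsubseteq D_v$ is in $\mathcal{ELX}_{F1}$ and follows from a view. Let $\mathcal K_1$ collect all these axioms, so that $\mathcal K\models^2\mathcal K_1$.

Conversely, let $h$ be a match of $C$ in a model of $\mathcal K_1$. Lemma 1 gives a match of each $D_v$ that sends $v$ to $h(u(v))$ and each new leaf $v'$ to $h(u(v'))$. These matches agree on shared nodes. They cover $D$ because its root is marked. Together they form the match required for $C\sqsubseteq D$.

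So $\mathcal K$ and $\mathcal K_1$ have the same models. As both are coincident, they are equivalent under both semantics. ∎

## 5. Decidability

The *left depth* of an ontology is the greatest depth of a variable on a left side. The *right depth* is defined likewise. Thus $\mathcal{ELX}_{F2}$ is the part of $\mathcal{ELX}_{F1}$ with right depth at most 1. We use [1, Theorem 5]: *for finite $\mathcal{ELX}_{F2}$ ontologies $\mathcal K$ and ground $\alpha$, the entailment $\mathcal K\models^2\alpha$ is decidable in polynomial time.*

With nested variables on the right, infinitely many different instances can become relevant, and $\mathcal{ELX}_{F1}$ is undecidable [1, Theorem 4]. We show that decidability survives if no left side looks for a variable beyond the edges that such nested variables create.

**Definition 8 (Layered Ontology).** Let $S$ be a set of roles. An $\mathcal{ELX}_{F1}$ ontology is *$S$-layered* if each of its axioms $C\sqsubseteq D$ satisfies the following.

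- **(L1)** On a path from the root of $C$ to a variable, only the last edge may have a label in $S$.
- **(L2)** Every occurrence of $\exists s.X$ in $D$ with $s\notin S$ is a top-level conjunct of $D$, and for it the path to $X$ in $C$ has no label in $S$.

An ontology is *layered* if it is $S$-layered for some $S$.

There is a least $S$ satisfying (L2). It can be computed by a polynomial fixed point iteration, and (L1) need only be checked for this $S$.

The $\emptyset$-layered ontologies are exactly those in $\mathcal{ELX}_{F2}$. Every $\mathcal{ELX}_{F1}$ ontology of left depth at most 1 is layered, with $S$ the set of all roles. The class also contains ontologies with nesting on both sides. For instance, we may combine transitivity of $\mathsf{partOf}$ with
$$\exists\mathsf{partOf}.\exists\mathsf{owner}.X\sqsubseteq\exists\mathsf{contract}.\exists\mathsf{signedBy}.X.$$

Fix a finite $S$-layered $\mathcal K$ and a ground axiom $\alpha$. As before, $E^\circ$ is $E$ with all variables replaced by $\top$. Let $\Gamma$ contain $E^\circ$ for every subconcept $\exists t.E$, with $t\in S$, of a left side of $\mathcal K$ or of the right side of $\alpha$. Let $H$ be the set of conjunctions of subsets of $\Gamma$.

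Split all right sides of $\mathcal K$ into their top-level conjuncts. Let $\mathcal K_1$ consist of the resulting axioms $C\sqsubseteq\exists s.X$ with $s\notin S$, and let $\mathcal K_2$ consist of the others. By (L2), variables on the right sides of $\mathcal K_2$ occur only as $\exists t.X$ with $t\in S$. Put
$$\mathcal K'=\mathcal K_1\cup(\mathcal K_2)_{\downarrow H}.$$
This is an $\mathcal{ELX}_{F2}$ ontology.

**Lemma 8.** *$\mathcal K\models^2\alpha$ iff $\mathcal K'\models^2\alpha$.*

*Proof.* Since $\mathcal K\models^2\mathcal K'$, it suffices to turn a model $\mathcal I$ of $\mathcal K'$ that violates $\alpha$ into a model of $\mathcal K$ that violates $\alpha$.

Let $\Gamma(b)=\{E\in\Gamma\mid b\in E^{\mathcal I}\}$. Let $\mathcal J$ agree with $\mathcal I$ except that, for $t\in S$,
$$t^{\mathcal J}=\{(a,b)\mid(a,b')\in t^{\mathcal I}\text{ for some }b'\text{ with }\Gamma(b)\subseteq\Gamma(b')\}.$$
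This only adds edges, so $E^{\mathcal I}\subseteq E^{\mathcal J}$ for all ground $E$.

Equality holds for every ground subconcept of a left side of $\mathcal K$ or of the right side of $\alpha$. This follows by induction. In the only nontrivial case, $\exists t.E$ with $t\in S$, we have $E\in\Gamma$. So if $b\in E^{\mathcal J}=E^{\mathcal I}$, the corresponding $b'$ lies in $E^{\mathcal I}$ too. In particular, $\mathcal J$ violates $\alpha$.

Let $C\sqsubseteq D\in\mathcal K_1\cup\mathcal K_2$, and let $h$ be a match of $C$ in $\mathcal J$. We construct a match $h'$ of $C$ in $\mathcal I$. Call a node *upper* if the path to it has no label in $S$. On upper nodes, put $h'=h$.

Now consider an edge $p\xrightarrow{t}q$ with $p$ upper and $t\in S$, and let $E$ be the subtree at $q$. By (L1), the variables of $E$ occur only at $q$. So $E^\circ$ is a conjunction of ground subconcepts of $C$ and $\top$, which gives $E^\circ\in\Gamma(h(q))$. Choose $b'$ with $(h(p),b')\in t^{\mathcal I}$ and $\Gamma(h(q))\subseteq\Gamma(b')$. Then $b'\in(E^\circ)^{\mathcal I}$, and we extend $h'$ by a match of $E$ that sends $q$ to $b'$.

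The resulting match satisfies $h'(\varepsilon)=h(\varepsilon)$ and $\Gamma(h(u_X))\subseteq\Gamma(h'(u_X))$ for all $X$. There are two cases.

- The axiom is in $\mathcal K_1$, with $D=\exists s.X$. Then $u_X$ is upper by (L2). Applying Lemma 1 to $h'$ gives $(h(\varepsilon),h(u_X))\in s^{\mathcal I}=s^{\mathcal J}$.
- The axiom is in $\mathcal K_2$. Let $\theta(X)\in H$ be the conjunction of $\Gamma(h(u_X))$. The match $h'$ shows that $h(\varepsilon)\in\theta(C)^{\mathcal I}\subseteq\theta(D)^{\mathcal I}$. For $t\in S$, the definition of $t^{\mathcal J}$ gives $(\exists t.\theta(X))^{\mathcal I}\subseteq(\exists t.X)^{\mathcal J,\eta_h}$. All variables of $D$ occur in this form, so $\theta(D)^{\mathcal I}\subseteq D^{\mathcal J,\eta_h}$ by induction.

In both cases $h(\varepsilon)\in D^{\mathcal J,\eta_h}$. By Lemma 1, $\mathcal J\models^2\mathcal K$. ∎

**Theorem 5.** *Let $\mathcal K$ be finite and $S$-layered, with at most $k$ variables per axiom, and let $\alpha$ be ground. Let $n$ be their total size and $w=|\Gamma|$. Then $\mathcal K\models^2\alpha$, equivalently $\mathcal K\models^*\alpha$, is decidable in time polynomial in $n\cdot2^{wk}$.*

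*Proof.* Each axiom of $\mathcal K_2$ has at most $2^{wk}$ instances over $H$, each of size polynomial in $n$. Apply Lemma 8 and [1, Theorem 5] to $\mathcal K'$. The two entailments agree by Theorem 1. ∎

For $S=\emptyset$ we have $w=0$, which is the polynomial bound of [1]. The bound remains polynomial whenever $wk=O(\log n)$. In general it is exponential, and this cannot be avoided.

**Theorem 6.** *Entailment of ground axioms from finite layered ontologies is ExpTime-complete. For finite $\mathcal{ELX}_{F1}$ ontologies of left depth at most $\ell$ and right depth at most $m$, it is*

- *in PTime if $m\le1$;*
- *ExpTime-complete if $m\ge2$ and $\ell\le1$;*
- *undecidable if $m\ge2$ and $\ell\ge2$.*

*Proof.* The upper bounds follow from Theorem 5.

For hardness, we use that subsumption between concept names with respect to general $\mathcal{ELI}$ TBoxes is ExpTime-hard [7]. By the usual normalisation, the TBox $\mathcal T$ has only axioms
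$$A_1\sqcap A_2\sqsubseteq B,\qquad\exists\rho.A\sqsubseteq B,\qquad A\sqsubseteq\exists\rho.B.$$
Here $A,A_i,B$ are concept names or $\top$, and $\rho$ is a role or an inverse role. Treat each inverse $r^-$ as a new role $\bar r$, with $\bar{\bar r}=r$, without adding converse axioms. Keep the axioms of the first two forms, and replace those of the third by
$$A\sqcap X\sqsubseteq\exists\rho.(B\sqcap\exists\bar\rho.X).$$
The result $\mathcal K$ is in $\mathcal{ELX}_{F1}$, with left depth 0 and right depth at most 2. In particular, it is layered.

A model of $\mathcal T$ becomes a model of $\mathcal K$ when $\bar r$ is interpreted as the inverse of $r$. Conversely, given a model $\mathcal I$ of $\mathcal K$, interpret each $\rho$ as $\rho^{\mathcal I}\cap(\bar\rho^{\mathcal I})^{-1}$. Then $r$ and $\bar r$ are mutually inverse. Axioms of the second form still hold because relations only shrink, and those of the third form hold by Lemma 1. Neither transformation changes concept names, so $\mathcal T$ and $\mathcal K$ entail the same subsumptions between them.

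For undecidability, we use that entailment in $\mathcal{EL}$ with role-value-maps $r_1\circ\dots\circ r_i\sqsubseteq s_1\circ\dots\circ s_j$ is undecidable [8]. As noted in [1], such a map is expressed by $\exists r_1.\cdots\exists r_i.X\sqsubseteq\exists s_1.\cdots\exists s_j.X$. By introducing fresh roles that are defined as compositions of two roles, we can reduce all maps to the forms $r\sqsubseteq s$, $r\circ s\sqsubseteq t$ and $t\sqsubseteq r\circ s$. Their translations have left and right depth at most 2. ∎

Safety cannot be dropped from the second item. In the presence of converse axioms, $r\circ s\sqsubseteq t$ is expressed by
$$\exists\bar r.X\sqcap\exists s.Y\sqsubseteq\exists\bar r.(X\sqcap\exists t.Y).$$
So entailment from linear, range restricted ontologies is already undecidable at left depth 1 and right depth 2.

## 6. Conclusions and Outlook

The three restrictions of [1] play different roles. For finite consistent ontologies, range restriction and linearity are necessary for stability up to equivalence, and no conservative extension can avoid them. Safety can be removed at quadratic cost by adding inverse roles and views. Hence generating $\mathcal{EL}$ instances of the completion is a complete semi-decision procedure for second-order entailment from any finite, linear, range restricted ontology. If arbitrary role inclusions may be added without recomputing the completion, safety becomes necessary again, up to equivalence.

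Our characterisations concern coincidence that survives additions to the ontology. We do not characterise coincidence for a single ontology. Nor do we characterise stability under ground axioms alone when some roles of the ontology are unpaired. It would also be useful to know which unsafe axioms can be added to layered ontologies without losing decidability.

## References

1. J. Hirschbrunn, Y. Kazakov. Description logics go second-order — extending EL with universally quantified concepts. *Proc. DL 2023*, CEUR-WS 3515. arXiv:2308.08252.
2. J. Hirschbrunn, Y. Kazakov. Extending description logics with generic concepts – the tale of two semantics. *Proc. KR 2024*.
3. J. Hirschbrunn, Y. Kazakov. Extending description logics with generic concepts – the case of terminologies. *Proc. AAAI 2026*.
4. S. Kikot, A. Kurucz, Y. Tanaka, F. Wolter, M. Zakharyaschev. Kripke completeness of strictly positive modal logics over meet-semilattices with operators. *J. Symbolic Logic* 84(2), 2019, 533–588.
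5. V. Sofronie-Stokkermans. Locality and subsumption testing in EL and some of its extensions. *Advances in Modal Logic* 7, 2008.
6. F. Baader, S. Brandt, C. Lutz. Pushing the EL envelope. *Proc. IJCAI 2005*.
7. F. Baader, S. Brandt, C. Lutz. Pushing the EL envelope further. *Proc. OWLED 2008 DC*.
8. F. Baader. Restricted role-value-maps in a description logic with existential restrictions and terminological cycles. *Proc. DL 2003*, CEUR-WS 81.
9. B. Jónsson, A. Tarski. Boolean algebras with operators, Part I. *American J. Mathematics* 73, 1951.
10. M. Kracht. Power and weakness of the modal display calculus. In H. Wansing (ed.), *Proof Theory of Modal Logic*, Kluwer, 1996.
11. J. C. C. McKinsey. The decision problem for some classes of sentences without quantifiers. *J. Symbolic Logic* 8, 1943.
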